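# What Does the Markov Compressor Sample From? Stochastic EF21 Without Momentum or Large Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** The EF21 method of Richtárik, Sokolov and Fatkhullin is built on the Markov compressor $g\leftarrow g+\mathcal C(v-g)$. With i.i.d. inputs $v$ this is a Markov chain, and we ask for its stationary law. Since Top-$k$ is biased, one expects a distorted copy of the input law. We show that if the input has independent coordinates, however skewed, then the chain is reversible with respect to *the input law itself*.

We turn this into a convergence theory for EF21 with stochastic gradients. Existing bounds for this method stall at a floor that decreases neither with the stepsize nor with the number of nodes $n$. Using relative entropy in place of squared distortion, we prove an $O(1/\sqrt{nT})$ rate with batch size one and no momentum. It holds for smooth nonconvex heterogeneous problems whose noise has independent, log-smooth, strongly log-concave coordinates. For isotropic Gaussian noise in high dimension, Top-$k$ costs a factor $(d/k)^{2+o(1)}$, which matches the variance inflation of the chain. Sending $k$ additional random coordinates lowers the factor to $d/k$. For other noise, our floor is proportional to the divergence from such a product law. As a consequence, any bounded noise can be handled by *adding* Gaussian noise to it.

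## 1 Introduction

We consider the nonconvex distributed problem
$$\min_{x\in\mathbb R^d}\Big[f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big],$$
where node $i$ observes **noisy gradients** of $f_i$ and sends only **a few coordinates** to the master in each round. No similarity among the $f_i$ is assumed.

With exact gradients, EF21 [1] solves this problem using greedy compressors. With noisy gradients it is generally thought to need very large batches, and later work removed this need by changing the algorithm. We show that the original iteration has an exact symmetry which this view misses.

Section 2 reviews what is known and lists our contributions. Section 3 contains the main results, and Section 4 treats general noise. The longer proofs are in the appendix. We report no experiments.

## 2 Background and Motivation

### 2.1 Sparsifiers and stochastic EF21

A sparsifier $\mathcal C(z)=z_S$ keeps the coordinates in a set $S$ and zeroes the others. We call it *magnitude-based* if $S$ depends only on $(|z_1|,\dots,|z_d|)$ and on a random seed $\omega$, drawn afresh for each node and round. Fix $1\le k<d$ and put $\alpha=k/d$. Our main examples are:

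- **Top-$k$**, with ties broken by index;
- **Mix-$k$** [2], which sends the top $k$ coordinates and $k$ of the others chosen uniformly (here $2k\le d$).

The stochastic version of EF21 [1, Algorithm 5], known as EF21-SGD, is
$$x^{t+1}=x^t-\gamma g^t,\qquad g_i^{t+1}=g_i^t+\mathcal C\big(\nabla f_i(x^{t+1})+\xi_i^{t+1}-g_i^t\big),\qquad g^t=\frac1n\sum_i g_i^t,\tag{1}$$
where $\xi_i^t$ is the gradient noise. We initialize with one uncompressed sample, $g_i^0=\nabla f_i(x^0)+\xi_i^0$. The output $\hat x^T$ is uniform on $x^0,\dots,x^{T-1}$.

### 2.2 Noisy gradients: what is known, and what is not

With exact gradients, even tight worst-case rates are now available [3]. With noise of variance $\sigma^2$, the known bound for (1) has a floor of order $\sigma^2/\alpha^2$ [4]. Fatkhullin, Tyurin and Richtárik [5] proved non-convergence for an idealized method that uses $g_i=\nabla f_i+\mathcal C(\xi_i)$, and observed it numerically for (1). Their remedy is momentum. EControl [6] instead adds an error buffer.

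**Table 1.** Samples per node needed for $\mathbb E\|\nabla f(\hat x^T)\|^2\le\varepsilon$. Problem constants and logarithms are omitted.

| Method | Samples | Batch | Noise |
|---|---|---|---|
| EF21-SGD [4] | $\frac{\sigma^2}{\alpha^3\varepsilon^2}+\frac1{\alpha\varepsilon}$ | $\frac{\sigma^2}{\alpha^2\varepsilon}$ | bounded variance |
| BEER [7] | $\frac{\sigma^2}{\alpha^2\varepsilon^2}+\frac1{\alpha\varepsilon}$ | $\frac{\sigma^2}{\alpha\varepsilon}$ | bounded variance |
| EF21-SGD2M [5] | $\frac{\sigma^2}{n\varepsilon^2}+\frac{\sigma^{2/3}}{\alpha^{2/3}\varepsilon^{4/3}}+\frac1{\alpha\varepsilon}$ | 1 | bounded variance |
| EControl [6] | $\frac{\sigma^2}{n\varepsilon^2}+\frac{\sigma}{\alpha^2\varepsilon^{3/2}}+\frac1{\alpha\varepsilon}$ | 1 | bounded variance |
| **EF21-SGD, Top-$k$ (new)**† | $\alpha^{-2-o(1)}\big(\frac{\sigma^2}{n\varepsilon^2}+\frac1\varepsilon\big)$ | 1 | isotropic Gaussian |
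| **EF21-SGD, Mix-$k$ (new)** | $\alpha^{-1}\big(\frac{\sigma^2}{n\varepsilon^2}+\frac1\varepsilon\big)$ | 1 | Assumption 2, $I=0$ |

†For $\varepsilon$ above a level exponentially small in $\alpha^{2+o(1)}d$.

Analyses of (1) track the distortion $\|g_i-\nabla f_i\|^2$, which cannot distinguish bias from zero-mean fluctuation.

> *What is the law of the output of the Markov compressor on a noisy input? Is it biased at all?*

### 2.3 Summary of contributions

**A. An exact stationary law.** Every magnitude-based Markov compressor is reversible with respect to every product input law (Theorem 1).

**B. Batch size one and linear speedup.** We give what is, to our knowledge, the first such guarantee for iteration (1) with Top-$k$ (Theorems 2 and 3).

**C. The price of greed.** For Gaussian noise, our bound scales as $\alpha^{-2-o(1)}$, and the variance inflation of Top-$k$ is at least $\alpha^{-2+o(1)}$ (Proposition 4).

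**D. Adding noise removes bias.** This covers all bounded noise, including correlated and state-dependent noise (Corollary 5).

**E. The worst-case floor.** Under bounded variance alone, the floor of (1) with Top-$k$ is $\Theta(\sigma^2/\alpha)$ for $\alpha\le1/2$ (Theorem 6).

Our noise assumption in B is stronger than that of [5, 6], and for fixed $n$ their leading term is better. On the other hand, every noise term in our two rows of Table 1 is divided by $n$. These rows are therefore the smallest when $\varepsilon$ is small and $n$ is large enough.

Several tools come from elsewhere. Deriving reversibility from an involution is standard in Markov chain Monte Carlo [8]. Coordinate swaps and their entropy production appear in recombination models [9]. Controlling averages by entropy dissipation is a method from hydrodynamic limits [10]. Added noise has been used to debias sign methods [11].

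## 3 Main Results

### 3.1 The Markov compressor as a Markov chain

Let $a$ be the stored vector and $\xi$ the input. The idea is to keep track of what the compressor *throws away*. Define
$$(e,w)=\Phi(a,\xi):=\big(a+\mathcal C(\xi-a),\ \xi-\mathcal C(\xi-a)\big).$$
Here $e$ is the new state and $w$ is discarded. For a sparsifier, $\Phi$ exchanges $a_j$ and $\xi_j$ for $j\in S$. Write $P$ for the transition operator $a\mapsto e$ when $\xi\sim\pi$.

**Theorem 1.**

(a) *If $\mathcal C$ is magnitude-based and $\pi$ is a product law, then $P$ is reversible with respect to $\pi$. In particular, $\pi$ is stationary.*

(b) *Let $\mathcal C$ be Top-$k$, and let $\pi$ be any law with finite variance and a positive continuous density. Then there is a unique stationary law $\pi^*$, and $\|P^t(a,\cdot)-\pi^*\|_{\rm TV}\le C_\pi\lambda^t(1+\|a\|^2)$ for some $C_\pi<\infty$ and $\lambda<1$.*

*Proof of (a).* Fix the seed. A swap changes no $|\xi_j-a_j|$. So the region where a given set $S$ is selected is invariant under the swap on $S$, and $\Phi$ is an involution. Since $\pi$ is a product, the swap on a fixed $S$ preserves $\pi\otimes\pi$. Summing over the regions, so does $\Phi$.

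Thus, if $(a,\xi)\sim\pi\otimes\pi$, then $(e,w)$ has the same law, and the state $e$ with input $w$ leads back to $a$. Hence $(a,e)$ and $(e,a)$ have the same law. Average over the seed. ∎

Informally, extreme values are more likely to be stored, but they are also overwritten sooner, and the two effects cancel exactly.

The memory is essential. Let $\xi_1$ equal $2$ with probability $1/3$ and $-1$ otherwise, and let $\xi_2$ be an independent fair choice of $\pm3/2$. Then $\mathbb E\xi=0$ but $\mathbb E\,\text{Top-1}(\xi)=(2/3,0)$. So the idealized estimator of [5] can be biased when the real one, at stationarity, is not.

### 3.2 From distortion to entropy

In (1) the input moves with $x^t$, which depends on all the stored vectors. We need to measure the distance from equilibrium under this feedback. We first state our assumptions.

**Assumption 1.** Each $\nabla f_i$ is $L_i$-Lipschitz, and $f^{\inf}=\inf f>-\infty$. Put $\widetilde L^2=\frac1n\sum_iL_i^2$ and $F=\mathbb Ef(x^0)-f^{\inf}$.

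**Assumption 2.** Let $\pi=\bigotimes_j\pi_j$, where $\pi_j$ has mean zero and density $\exp(-V_j)$ with $1\le s^2V_j''\le\kappa$. Given the past, including $x^t$, the vectors $\xi_1^t,\dots,\xi_n^t$ are independent, and each conditional law satisfies $\mathrm{KL}(\cdot\,\|\,\pi)\le I$. Put $\sigma^2=ds^2$.

For instance, i.i.d. noise vectors with independent centered skew-normal coordinates have $I=0$. If the noise has marginals $\pi_j$, then $I$ bounds the total correlation of its coordinates.

Write $\mathcal D(Y\mid Z)$ for the expected KL divergence of the conditional law of $Y$ from the matching product of the $\pi_j$. For Top-$k$, the proof of Theorem 1 yields a conservation law:
$$\mathcal D(a)+\mathcal D(\xi\mid a)=\mathcal D(e)+\mathcal D(w\mid e).$$
So $\mathcal D(w\mid e)$ is the entropy dissipated in one step. We want a biased state to force dissipation.

Call $\phi(y)=(\phi_j(y_j))_j$ a *test map* if each $\phi_j$ is 1-Lipschitz and has $\pi_j$-mean zero.

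**Definition.** Let $K\ge4$, $A\ge2$ and $\delta\ge0$. A magnitude-based sparsifier is *$(K,A,\delta)$-dissipative* if
$$\|\mathbb E\phi(e)\|^2\le Ks^2(J+\delta),\qquad \mathbb E\|e\|^2\le A\sigma^2+Ks^2(J+\delta),\qquad J:=\mathcal D(\xi\mid a)+\mathcal D(w\mid e,\omega).$$
This must hold for all test maps and all pairs $(a,\xi)$ that are independent of $\omega$ and have a joint density and finite second moments.

### 3.3 Theory

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\mathcal C$ be $(K,A,\delta)$-dissipative. Draw $x^0\sim N(\bar x,r^2\mathbf I)$ with any $r>0$, and let $0<\gamma\le(40\kappa K\widetilde L)^{-1}$. Then*
$$\mathbb E\|\nabla f(\hat x^T)\|^2\le\frac{3F}{\gamma T}+\frac{9\kappa AK\gamma\widetilde L\sigma^2}{n}+\frac{K\sigma^2\Lambda}{nT}+6Ks^2(I+\delta),\qquad\Lambda=\log\Big(2+\frac{\gamma Ts^2}{\widetilde Lr^2}\Big).$$

The random start makes the entropies finite, and $r$ can be tiny. If the last term is at most $\varepsilon/2$ and $\varepsilon\le\widetilde LF$, then tuning $\gamma$ gives accuracy $\varepsilon$ after
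$$T=\widetilde O\Big(\kappa K\widetilde LF\Big(\frac1\varepsilon+\frac{A\sigma^2}{n\varepsilon^2}\Big)\Big)\tag{2}$$
rounds. It remains to find $K$.

**Theorem 3.** *Let $\chi=\exp(C\sqrt{\log(2/\alpha)})=\alpha^{-o(1)}$, where $C$ is a large absolute constant, and let $A_0=22\log(88/\alpha)$. For $\pi$ as in Assumption 2, dissipativity holds with the following constants.*

| | $\mathcal C$ | $\pi$ | $K$ | $A$ | $\delta$ |
|---|---|---|---|---|---|
| (a) | Top-$k$ | any | finite, depending only on $k$ and on $\pi$ up to scale | $A_0$ | $0$ |
| (b) | Top-$k$ | any | $(\chi/\alpha^4)^\kappa$ | $A_0$ | $\exp(-k/6)$ |
| (c) | Top-$k$ | $N(0,s^2\mathbf I)$ | $\chi/\alpha^2$ | $A_0$ | $\exp(-\alpha^2d/\chi)$ |
| (d) | Mix-$k$ | any | $10/\alpha$ | $4$ | $0$ |

When $I=0$, row (a) gives the rate $O(1/\sqrt{nT}+1/T)$, up to the lower-order term containing $\Lambda$, for every $k\ge1$. Rows (b) and (c) make $K$ dimension-free at the cost of an exponentially small floor.

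The exponent 2 in row (c) is a property of the chain. The next quantity is the effective noise variance that one node feeds into the iterates when the $f_i$ are affine.

**Proposition 4.** *Let $(e^t)$ be the stationary Top-$k$ chain with input $N(0,s^2\mathbf I)$. For each $\eta\in(0,1)$ there is $c_\eta>0$, independent of $k$ and $d$, such that*
$$\lim_{T\to\infty}\frac1T\,\mathbb E\Big\|\sum_{t<T}e^t\Big\|^2\ge(c_\eta\alpha^{-2+\eta}-1)\,\sigma^2.$$

The reason is that a stored value near zero is replaced only about once in $\alpha^{-2}$ rounds. The random coordinates of Mix-$k$ remove this trap.

### 3.4 Removing bias by adding noise

**Corollary 5.** *Suppose that, given the past, the gradient noises $\zeta_i^t$ are independent and centered, with $\|\zeta_i^t\|\le M$. Let each node add fresh $N(0,s^2\mathbf I)$ noise before compressing. Then Theorem 2 holds with $\kappa=1$, and in rows (a) and (d) its last term is at most $3KM^4/s^2$. Hence $s^2=6KM^4/\varepsilon$ gives accuracy $\varepsilon\le\widetilde LF$ within (2) rounds.*

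*Proof.* Let $\zeta'$ be a conditionally independent copy of $\zeta$, and let $\rho$ be the density of the total noise with respect to $\pi=N(0,s^2\mathbf I)$. Jensen's inequality, a Gaussian integral and Hoeffding's lemma give
$$\mathrm{KL}\le\log\int\rho^2d\pi=\log\mathbb E\exp(\langle\zeta,\zeta'\rangle/s^2)\le M^4/(2s^4).\qquad∎$$

## 4 What Happens for General Noise

The product structure in Theorem 1 cannot be dropped. Feed Top-1 the input $(2Y,Y)$ with $Y\sim\text{Bernoulli}(1/3)$, starting from $0$. The first coordinate follows its input exactly. The second is updated only when $Y$ repeats. Its stationary mean is thus the probability that $11$ occurs before $00$ when the inputs are read backwards. This is $\frac{(1/9)(1+2/3)}{1-2/9}=\frac5{21}$, whereas $\mathbb EY=\frac7{21}$.

**Theorem 6.** *Let Assumption 1 hold, let $\mathcal C$ be Top-$k$, and assume only that the noise is conditionally centered with variance at most $\sigma^2$. If $\gamma\le\alpha/(5\widetilde L)$, then*
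$$\mathbb E\|\nabla f(\hat x^T)\|^2\le\frac{2F}{\gamma T}+\frac{12\sigma^2}\alpha.$$
*Conversely, there is a convex instance with time-varying noise on which $\|\nabla f(x^t)\|^2\to\frac{1-\alpha}{9\alpha}\sigma^2$ for every $\gamma>0$ and every $n$.*

*Proof.* We have $\|e\|^2=\|a\|^2-\|a_S\|^2+\|\xi_S\|^2$ and $\alpha\|\xi-a\|^2\le2\|a_S\|^2+2\|\xi\|^2$. So, for fixed $a$,
$$\mathbb E\|e\|^2\le(1-\alpha/2)\|a\|^2+2\sigma^2.\tag{3}$$
Put $G^t=\frac1n\sum_i\mathbb E\|g_i^t-\nabla f_i(x^t)\|^2$ and $R^t=\mathbb E\|x^{t+1}-x^t\|^2$. By (3) and Young's inequality,
$$G^{t+1}\le(1-\tfrac\alpha4)G^t+\tfrac4\alpha\widetilde L^2R^t+2\sigma^2.$$
As in [1], add $2\gamma/\alpha$ times this to the descent inequality of [12],
$$\mathbb Ef(x^{t+1})\le\mathbb Ef(x^t)-\tfrac\gamma2\mathbb E\|\nabla f(x^t)\|^2-\big(\tfrac1{2\gamma}-\tfrac{\widetilde L}2\big)R^t+\tfrac\gamma2G^t.$$
The coefficient of $R^t$ is nonpositive. Sum over $t$ and use $G^0\le\sigma^2$.

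For the converse, let $f_i(x)=\sum_{j>k}u(x_j)$, where $u'$ is the projection onto $[-1,1]$, and let $x^0=(1,\dots,1)$. The noise is zero at even times. At odd times it is a fair $\pm3$ on each of the first $k$ coordinates, so $\sigma^2=9k$. The differences on those coordinates always equal 3 in magnitude, and all other differences are at most 2. Hence $g_j^t=1$ for all $t$ and all $j>k$, and $\|\nabla f(x^t)\|^2\to d-k$. ∎

# Appendix

## A Facts Needed in the Proofs

The quantity $\mathcal D$ obeys the chain rule and increases under further conditioning. Conditioning on a discrete variable increases it by at most that variable's Shannon entropy. We also use
$$\int\big(\sqrt{d\mu}-\sqrt{d\mu'}\big)^2\le\mathrm{KL}(\mu\|\mu'),\qquad\mathbb EU(Y)\le\mathcal D(Y)+\log\mathbb E_\pi\exp U.\tag{4}$$

Since $V_j''\ge s^{-2}$, each $\pi_j$ has variance at most $s^2$ and tails $\pi_j(|y|>\ell)\le2\exp(-\ell^2/2s^2)$. Talagrand's inequality $W_2^2\le2s^2\,\mathrm{KL}$ also holds [13]. For $Y$ with $m$ coordinates and any test map, it gives
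$$\|\mathbb E\phi(Y)\|^2\le2s^2\mathcal D(Y),\qquad\mathbb E\|Y\|^2\le2ms^2+4s^2\mathcal D(Y).\tag{5}$$

Now let $s=1$. The mode $y_*$ of $\pi_j$ satisfies $y_*^2\le\mathbb E(y-y_*)^2\le\mathbb E[(y-y_*)V_j'(y)]=1$. The density at $y_*$ is at least the peak of the standard normal density. Therefore
$$\exp(-V_j(y))\ge\tfrac13\exp\big(-\kappa(|y|+1)^2/2\big).\tag{6}$$

Finally, let $Y$ have density $q^2$, with $q\ge0$, relative to its reference law. Then $\mathbb E\phi(Y)=\int(\phi-\phi(0))(q-1)(q+1)$ and $\int(q-1)^2\le2\operatorname{Var}q$. By Cauchy–Schwarz,
$$\|\mathbb E\phi(Y)\|^2\le4\operatorname{Var}(q)\,(\mathbb E\|Y\|^2+m),\qquad\text{where }\operatorname{Var}q\le1.\tag{7}$$

## B Proof of Theorem 1(b)

We use Harris' theorem [14]. If a kernel $P$ satisfies $PW\le\lambda_0W+b$ with $W\ge0$ and $\lambda_0<1$, and is minorized by a nonzero measure on each sublevel set of $W$, then it has a unique stationary law. Convergence to it is geometric, with a prefactor proportional to $1+W$.

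Center $\pi$ and take $W(a)=\|a\|^2$. By (3), the drift condition holds for every power of $P$.

Let $\|a\|_\infty\le R$, and cover the coordinates by $k$-sets $S_1,\dots,S_m$. At step $l$, require the input to lie in $[R+3l,R+3l+1]$ on $S_l$, and within distance 1 of the current state elsewhere. The differences on $S_l$ are then at least 2, so $S_l$ is selected. All these inputs lie in a fixed compact set, where the density is bounded below. Thus $P^m(a,\cdot)$ dominates a fixed multiple of the uniform law on a fixed box. Apply Harris' theorem to $P^m$. ∎

## C Proof of Theorem 2

Put
$$e_i^t=g_i^t-\nabla f_i(x^t),\qquad\Delta_i^t=\nabla f_i(x^{t+1})-\nabla f_i(x^t),\qquad a_i^t=e_i^t-\Delta_i^t.$$
Then (1) reads $(e_i^{t+1},w_i^{t+1})=\Phi(a_i^t,\xi_i^{t+1})$. For $e,a,w,\xi,\omega$, omitting $i$ denotes the tuple over all nodes. Define
$$H^t=\mathcal D(e^t\mid x^t),\qquad D_i^t=\mathcal D(w_i^t\mid e^t,x^t,\omega_i^t),\qquad B_i^t=Ks^2(D_i^t+I+\delta),$$
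with $D_i^0=0$. Also set
$$B^t=\tfrac1n\textstyle\sum_iB_i^t,\quad X^t=\mathbb E\|\nabla f(x^t)\|^2,\quad Q^t=\mathbb E\|g^t\|^2,\quad\nu=A\sigma^2/n,\quad\eta=\kappa K\gamma\widetilde L\le\tfrac1{40}.$$
All second moments are finite by induction, and $H^0\le nI$.

**STEP 1: the model update.** The map $(x^t,e^t)\mapsto(x^{t+1},a^t)$ passes through $(x^t,(g_i^t)_i)$ and $(x^{t+1},(g_i^t)_i)$. It is a composition of three shears, so it preserves Lebesgue measure and hence the joint differential entropy $h$.

With $V(y)=\sum_jV_j(y_j)$, we have $H^t=\sum_i\mathbb EV(e_i^t)-h(x^t,e^t)+h(x^t)$. Therefore
$$\mathcal D(a^t\mid x^{t+1})=H^t+h(x^{t+1})-h(x^t)+\sum_i\mathbb E[V(a_i^t)-V(e_i^t)].\tag{8}$$
If $H^t$ and $h(x^t)$ are finite, so is $h(x^{t+1})$. Indeed, $h(x^{t+1})+h(a^t)\ge h(x^t,e^t)$, and second moments bound both terms above. Together with (9), this makes all entropies finite.

**STEP 2: compression.** The map $\Phi$ is a bijection preserving $\pi\otimes\pi$, and the seeds are fresh. By the chain rule,
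$$H^{t+1}+\sum_iD_i^{t+1}\le\mathcal D(e^{t+1},w^{t+1}\mid x^{t+1},\omega^{t+1})=\mathcal D(a^t,\xi^{t+1}\mid x^{t+1})\le\mathcal D(a^t\mid x^{t+1})+nI.\tag{9}$$

**STEP 3: leaving one node out.** Let $Z_i^t=(x^t,(e_l^t)_{l\ne i})$. For $t\ge1$, this is a function of $x^t$ and of the other nodes' triples $(a_l^{t-1},\xi_l^t,\omega_l^t)$. Given $Z_i^t$, the pair $(a_i^{t-1},\xi_i^t)$ therefore has a density and is independent of $\omega_i^t$. Assumption 2 gives $\mathcal D(\xi_i^t\mid a_i^{t-1},Z_i^t)\le I$. Applying dissipativity conditionally on $Z_i^t$,
$$\mathbb E\big\|\mathbb E[\phi(e_i^t)\mid Z_i^t]\big\|^2\le B_i^t,\qquad\mathbb E\|e_i^t\|^2\le A\sigma^2+B_i^t.$$
For $t=0$ the same bounds follow from (5).

Drop the index $t$. Let $Y=Y(Z_i,e_i)$ be $\ell$-Lipschitz in $e_i$, and put $m_i=\mathbb E[\phi(e_i)\mid Z_i]$. Then
$$\mathbb E\langle\phi(e_i),Y\rangle=\mathbb E\langle m_i,Y\rangle+\mathbb E\langle\phi(e_i)-m_i,\ Y-Y(Z_i,0)\rangle.$$
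Since $\mathbb E\|\phi(e_i)-m_i\|^2\le\mathbb E\|\phi(e_i)-\phi(0)\|^2\le\mathbb E\|e_i\|^2$, we get
$$|\mathbb E\langle\phi(e_i),Y\rangle|\le\sqrt{B_i\,\mathbb E\|Y\|^2}+\ell\,(A\sigma^2+B_i).\tag{10}$$
Recall that $g=\nabla f(x)+\frac1n\sum_ie_i$. We apply (10) three times.

*(i)* Take the test map $\phi=s^2\nabla V/\kappa$ and $Y=\Delta_i$. Here $\ell=\gamma L_i/n$ and $\|\Delta_i\|\le\gamma L_i\|g\|$. By smoothness, $V(a_i)-V(e_i)\le\frac\kappa{s^2}\big(-\langle\phi(e_i),\Delta_i\rangle+\frac12\|\Delta_i\|^2\big)$. Using $L_i/n\le\widetilde L$ and $\gamma\widetilde L\le1$,
$$\frac{Ks^2}n\sum_i\mathbb E[V(a_i)-V(e_i)]\le\eta\big(\sqrt{BQ}+\nu+B+\tfrac12Q\big)\le\eta\big(\tfrac32B+Q+\nu\big).\tag{11}$$

*(ii)* Take $\phi=\mathrm{id}$ and $Y=g$, with $\ell=1/n$. Then $Q\le\sqrt{QX}+\sqrt{QB}+\nu+B$, so
$$Q\le2X+4B+2\nu.\tag{12}$$

*(iii)* Take $\phi=\mathrm{id}$ and $Y=\nabla f(x)$, with $\ell=0$. Then $\mathbb E\langle\nabla f(x),g\rangle\ge X-\sqrt{XB}\ge(X-B)/2$. Let bars denote averages over $0\le t<T$. Smoothness of $f$ gives
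$$\bar X\le\frac{2F}{\gamma T}+\bar B+\gamma\widetilde L\bar Q.\tag{13}$$

**COMBINING THE STEPS.** Sum (8) and (9) over $t$, and use (11), $H^0\le nI$ and $H^T\ge0$:
$$\bar B\le3Ks^2(I+\delta)+\frac{Ks^2}{nT}\big(h(x^T)-h(x^0)\big)+\eta\big(\tfrac32\bar B+\bar Q+\nu\big).$$
Gaussians maximize entropy for a given second moment, and $\mathbb E\|x^T-\bar x\|^2\le2dr^2+2\gamma^2T^2\bar Q$. Since $\log(2+uv)\le\log(2+u)+v$ for $u,v\ge0$,
$$h(x^T)-h(x^0)\le\frac d2\log\Big(2+\frac{2\gamma^2T^2\bar Q}{dr^2}\Big)\le\frac d2\Big(\Lambda+\frac{2\gamma T\widetilde L\bar Q}{\sigma^2}\Big).$$
Put $R=3Ks^2(I+\delta)+K\sigma^2\Lambda/(2nT)$. By (12),
$$\bar B\le R+\eta\big(\tfrac32\bar B+2\bar Q+\nu\big)\le R+\eta\big(10\bar B+4\bar X+5\nu\big),$$
and so $\bar B\le\frac43R+\frac2{15}\bar X+\frac{20}3\eta\nu$. Insert this and (12) into (13), using $\gamma\widetilde L\le\eta/4$:
$$\bar X\le\frac{2F}{\gamma T}+1.4R+7.4\,\eta\nu+0.15\bar X.$$
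Hence $\bar X\le3F/(\gamma T)+2R+9\eta\nu$, as claimed. ∎

## D Proof of Theorem 3

By scaling, take $s=1$. We may assume $J<\infty$.

### D.1 Mix-$k$

Let the seed be a uniformly random ordering of the coordinates, and add the first $k$ of them that are outside the top $k$. The set $R$ of the first $k$ coordinates in this ordering is uniform, independent of $a$, and contained in $S$. Hence $w_R=a_R$. With $D=\mathcal D(w\mid e,\omega)$, applying (5) given $\omega$ yields
$$\alpha\|\mathbb E\phi(a)\|^2\le2D,\qquad\alpha\,\mathbb E\|a\|^2\le2k+4D.$$
Now $\phi(e)=\phi(a)+\phi(\xi)-\phi(w)$ and $\|e\|^2\le\|a\|^2+\|\xi\|^2$. By (5) again,
$$\|\mathbb E\phi(e)\|^2\le2\big(2\sqrt{D/\alpha}+\sqrt{J-D}\big)^2\le10J/\alpha,\qquad\mathbb E\|e\|^2\le4d+4J/\alpha.$$
This is row (d).

### D.2 Three lemmas on Top-$k$

Let $\theta=\sqrt{2\log(88/\alpha)}$, so $\theta^2>8$. Let $\tau=\max_{j\notin S}|\xi_j-a_j|$ be the selection threshold, and note that $\|e-\xi\|_\infty\le\tau$. The lemmas hold for every law of $(a,\xi)$ allowed in the definition of dissipativity. In particular, $a$ and $\xi$ may be dependent.

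**Lemma 7.** *We have $\mathbb E\|e\|^2\le11\theta^2d+9\theta^2J/\alpha$. If $\tau>2\theta$ almost surely, then $J\ge3k/4$.*

*Proof.* Let $U(y)=\sum_j(y_j/\theta)^2\mathbf 1\{|y_j|>\theta\}$. Integrating the tail bound by parts,
$$\mathbb E_{\pi_j}\big[\exp(y^2/\theta^2);\,|y|>\theta\big]\le\Big(2+\frac4{\theta^2-2}\Big)\exp(1-\theta^2/2)\le\frac\alpha8.$$
So $\log\mathbb E_\pi\exp U\le k/8$, and (4) gives $\mathbb E[U(\xi)+U(w)]\le J+k/4$.

For $j\in S$ we have $|\xi_j-w_j|\ge\tau$. Thus $U(\xi)+U(w)\ge k\tau^2/(4\theta^2)$ whenever $\tau>2\theta$. This proves the second claim, and also $\mathbb E\tau^2\le5\theta^2+4\theta^2J/k$. The first claim follows from $\|e\|^2\le2\|\xi\|^2+2d\tau^2$ and (5). ∎

Since $A_0=11\theta^2$, this settles the second-moment condition in rows (a)–(c).

**Lemma 8.** *If $\tau\le\ell$ almost surely, where $\ell\ge1$, then $\|\mathbb E\phi(e)\|^2\le C\ell^2\exp(\kappa(\ell+4)^2/2)\,J$.*

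*Proof.* Put $J_j=\mathcal D(\xi_j\mid a_j)+\mathcal D(w_j\mid e_j)$, so $\sum_jJ_j\le J$. Fix $j$, and let $p^2$ and $q^2$ be the $\pi_j$-densities of $a_j$ and $e_j$.

A pair at distance more than $\ell$ is always swapped. So the laws of $(a_j,\xi_j)$ and $(w_j,e_j)$ agree on $\{|y-y'|>\ell\}$. By (4) and the triangle inequality,
$$\iint_{|y-y'|>\ell}\big(p(y)-q(y')\big)^2\,d\pi_j\,d\pi_j\le2J_j.$$
Let $c(y)$ be the $\pi_j$-average of $q$ over $(y,\infty)$. Restricting to $(-\infty,y-\ell)\times(y,\infty)$ gives
$$\pi_j\big((-\infty,y-\ell)\big)\int_y^\infty(q-c(y))^2\,d\pi_j\le2J_j.\tag{14}$$
The mirror image of (14) holds as well.

By (6), both tails of $\pi_j$ beyond $\ell+2$ have mass at least $m=\frac13\exp(-\kappa(\ell+4)^2/2)$. So on each of $(-2,\infty)$ and $(-\infty,2)$, the function $q$ is within squared $L^2$ distance $2J_j/m$ of a constant. The overlap has mass at least $3/4$, so the squared difference of the two constants is at most $\frac{32}3J_j/m$. It follows that $\operatorname{Var}q\le12J_j/m$.

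By (5), $\mathbb Ee_j^2\le4+8J_j+2\ell^2$. Apply (7) and sum over $j$. ∎

For Gaussian input the equilibrium threshold is about $\sqrt2\,\theta$. The next lemma shows that any noticeably higher threshold forces dissipation. This is the source of the exponent 2.

**Lemma 9.** *There is an absolute constant $C_1\ge2$ with the following property. Let $\pi$ be standard Gaussian, and put $\theta_1^2=\theta^2+2C_1\theta$. If $\sqrt2\,\theta_1\le\ell\le2\theta+1$ and $\ell-1<\tau\le\ell$ almost surely, then $J\ge\frac{\alpha k}{176}\exp(-2C_1\theta)$.*

*Proof.* Write $\lessapprox$ for inequality up to a factor $\exp(C\theta)$, with $C$ absolute and independent of $C_1$. Let $N$ be standard normal and $\Gamma(y)=\Pr(N>y)$. Then $1/\Gamma(y)\lessapprox\exp(y^2/2)$ on $[0,3\theta]$.

Keep the notation of Lemma 8, and put $\rho(y)=\Pr(|N-y|>\ell-1)$. Then $\int\rho\,d\pi_j\lessapprox\exp(-\ell^2/4)$, and by (4),
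$$\Pr(|w_j-e_j|>\ell-1)\le2\int q^2\rho\,d\pi_j+2J_j.\tag{15}$$

Set $y_0=\ell-1-\theta\ge0$ and $y_1=(\ell^2/2-\theta_1^2)^{1/2}$. We have
$$y_0^2-y_1^2=\tfrac12(\ell-2\theta)^2-2(\ell-\theta)+1+2C_1\theta\ge0,$$
so $y_1\le y_0\le\min\{\theta,\ell/2\}$. From $\ell^2=2y_1^2+2\theta_1^2$ and $y_1\le\theta_1$ we also get $\ell-y_1\le\sqrt2\,\theta_1$.

On $[-y_0,y_0]$ we have $\rho\le2\Gamma(\theta)\le\alpha/44$. To treat $(y_0,\infty)$, let $y_1\le y\le y'\le\min\{y+1,y_0\}$. By (14) and Jensen's inequality,
$$(c(y')-c(y))^2\le\frac{2J_j}{\Gamma(y')\Gamma(\ell-y)}\lessapprox J_j\exp\Big(\frac{y^2+(\ell-y)^2}2\Big)\le J_j\exp\Big(\frac{y_1^2}2+\theta_1^2\Big).$$
The last step uses that $y^2+(\ell-y)^2$ decreases for $y\le\ell/2$.

Since $\int q^2d\pi_j=1$, we have $c(y_1)^2\le1/\Gamma(y_1)$. Going from $y_1$ to $y_0$ in at most $\theta+1$ steps gives
$$c(y_0)^2\lessapprox\exp(y_1^2/2)\big(1+\exp(\theta_1^2)J_j\big).$$
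Using (14) once more,
$$\int_{y_0}^\infty q^2\rho\,d\pi_j\le2c(y_0)^2\int\rho\,d\pi_j+\frac{4J_j}{\Gamma(\theta+1)}\lessapprox\exp(-\theta_1^2/2)+\exp(\theta_1^2/2)J_j.$$
The left half-line is treated in the same way. So, for an absolute $C_0$, the right side of (15) is at most
$$\frac\alpha{22}+\exp(C_0\theta)\big(\exp(-\theta_1^2/2)+\exp(\theta_1^2/2)J_j\big).$$
With $C_1=\max\{C_0,2\}$, this is at most $\frac\alpha2+\frac{88}\alpha\exp(2C_1\theta)J_j$. At least $k$ coordinates satisfy $|w_j-e_j|>\ell-1$, so summing (15) over $j$ proves the lemma. ∎

### D.3 Rows (b) and (c)

Split the range of $\tau$ into a cell $[0,\ell_0]$, numbered $0$, and $m$ further cells. Suppose that every law concentrated on one of the further cells has $J\ge\Theta$, where $\Theta\le k$.

Let $\Pi_b$ be the probability of cell $b$, and let $J_b$ be the value of $J$ for the conditional law. Since $x(1-\log x)\le xu+\exp(-u)$, the Shannon entropy of the cell index is at most
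$$\sum_{b\ge1}\Pi_b(1-\log\Pi_b)\le\frac14\sum_b\Pi_bJ_b+m\exp(-\Theta/4).$$
Conditioning on the index raises $J$ by at most twice this entropy. Hence
$$\sum_b\Pi_bJ_b\le2J+4m\exp(-\Theta/4).$$

On cell $0$ we use Lemma 8. On any other cell, Lemma 7 gives
$$\|\mathbb E_b\phi(e)\|^2\le2\mathbb E_b\|e\|^2+2d\le C\theta^2(d/\Theta)J_b.$$
By convexity, dissipativity holds with
$$K=Cm\Big(\ell_0^2\exp\big(\kappa(\ell_0+4)^2/2\big)+\theta^2d/\Theta\Big),\qquad\delta=\exp(-\Theta/4).$$

For row (b), take $\ell_0=2\theta$, $m=1$ and $\Theta=3k/4$, as Lemma 7 allows. For row (c), take $\kappa=1$ and $\ell_0=\sqrt2\,\theta_1$. Use unit cells until $2\theta$ is reached or passed, followed by one unbounded cell. Then $m\le\theta+2$, and Lemmas 7 and 9 allow $\Theta=\frac{\alpha k}{176}\exp(-2C_1\theta)$. In both cases, $\exp(\theta^2/2)=88/\alpha$ gives the stated constants.

### D.4 Row (a)

By Theorem 1, $P$ is self-adjoint on $L^2(\pi)$, and $\langle u,P^{2t}u\rangle=O(\lambda^{2t})$ for every bounded $u$ of mean zero. The spectral measure of each such $u$ therefore lies in $[-\lambda,\lambda]$. By density, $P$ has norm at most $\lambda$ on mean-zero functions.

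Let $p^2$ and $q^2$ be the $\pi$-densities of $a$ and $e$. Apply (4) to $(a,\xi)$ and to $(e,w)$. Since $\Phi$ preserves $\pi\otimes\pi$, the triangle inequality gives
$$2-2\langle p,Pq\rangle=\iint\big(p(a)-q(e(a,\xi))\big)^2d\pi\,d\pi\le2J.$$
On the other hand, $\langle p,Pq\rangle\le\|Pq\|\le1-\frac{1-\lambda^2}2\operatorname{Var}q$. So $\operatorname{Var}q\le2J/(1-\lambda^2)$. By (7) and Lemma 7,
$$\|\mathbb E\phi(e)\|^2\le\Big(\frac{96\,\theta^2d}{1-\lambda^2}+\frac{36\,\theta^2}\alpha\Big)J.\qquad∎$$

## E Proof of Proposition 4

Take $s=1$ and $v(a)=a_1$. By the spectral gap from D.4, each coordinate contributes $2\langle v,(1-P)^{-1}v\rangle-1$ to the limit. By Cauchy–Schwarz,
$$\langle v,(1-P)^{-1}v\rangle\ge\frac{\langle v,u\rangle^2}{\langle u,(1-P)u\rangle},\qquad u(a):=a_1\mathbf 1\{|a_1|\le1\}.$$
The numerator is a positive absolute constant.

Let $\tau'$ be the $k$-th largest of the values $|\xi_j-a_j|$ with $j\ge2$. It is independent of $\xi_1$. By the swap symmetry,
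$$\langle u,(1-P)u\rangle=\tfrac12\mathbb E(u(a)-u(e))^2\le2\,\mathbb E[u(a)^2;\,1\in S]\le2\Pr(|\xi_1|\ge\tau'-1).$$
Put $\psi(y)=\Pr(\sqrt2\,|N|>y)$. Gaussian tail bounds give $\Pr(|N|\ge y-1)\le C_\eta\psi(y)^{2-\eta}$ for all $y\ge0$.

The variable $\psi(\tau')$ is the $k$-th smallest of $d-1$ independent uniform variables. Its second moment is $\frac{k(k+1)}{d(d+1)}\le2\alpha^2$. By Jensen's inequality, $\langle u,(1-P)u\rangle\le4C_\eta\alpha^{2-\eta}$, which proves the claim. ∎
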